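# The least possible variance of fine-tuning and sampling losses for diffusion and flow models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how small the variance of a regression loss can be when a diffusion or flow model is trained to sample from a tilted density $p^{\mathrm{base}}e^{r}$ on $\mathbb R^d$. Domingo-Enrich, Du and Albergo bound the variance of Adjoint Matching and Sampling by $G/2$ for a 1-strongly log-concave base, where $G$ bounds the mean squared reward gradient. We show that the governing quantity is instead the Gaussian channel capacity $C=d\log(1+G/2d)$. For a Gaussian base we prove three results: (i) the least worst-case variance of an unbiased target built from reward derivatives at the sample is exactly $C$; (ii) with $N$ arbitrary reward queries it is $C-\log N+O(1+\sqrt C)$, in a range that includes $\log N\le C-d$; and (iii) with $e^{o(C)}$ queries, the optimal trade-off between the bias term $B$ and the variance term $V$ is $\sqrt B+\sqrt V\sim\sqrt C$. The query lower bound extends to every base whose potential has Hessian at most the identity. For every 1-strongly log-concave base, a simple modification of Adjoint Matching has variance at most $2C$.

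## 1 Introduction

Reward fine-tuning and sampling from unnormalized densities both ask for a generative model of $p\propto p^{\mathrm{base}}e^r$. Many algorithms learn its drift by regression onto a random target. Examples are Adjoint Matching (AM; Domingo-Enrich et al., 2025), Adjoint Sampling (AS; Havens et al., 2025), Conditional, Target and Novel Score Matching (CSM, TSM, NSM; see De Bortoli et al., 2024; Phillips et al., 2024), and iDEM (Akhound-Sadegh et al., 2024).

Domingo-Enrich, Du and Albergo (2026), henceforth DDA, put these losses on a common scale. They weight each one so that its bias term is a path KL divergence, and then compare the variance terms. These are infinite for CSM and TSM. For AM, AS and NSM, their bounds are quadratic in the reward gradient, so multiplying a Lipschitz reward by $\lambda$ costs a factor $\lambda^2$. This leaves open whether a different target could do much better.

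A related line of work blends the conditional and target score identities. De Bortoli et al. (2024) tune the weight on Gaussians. Kahouli et al. (2025), Ko and Geffner (2026), Young et al. (2026) and Duston and Bui-Thanh (2026) optimize scalar or matrix weights. These optimality results hold within a prescribed family of control variates. Query lower bounds for sampling (Ge et al., 2018; Chewi et al., 2023) do cover all algorithms, but they rest on the difficulty of finding a mode. A regression target is handed an exact sample, which already lies in one. We know of no earlier lower bound on the variance term over all targets.

This paper determines the optimum, in terms of

$$C=d\log\Big(1+\frac{G}{2d}\Big).$$

Our contributions are as follows: *(i)* we improve the bound $G/2$ to $C$ for sampling, and to at most $2C$ for fine-tuning; *(ii)* we show that no unbiased target using derivatives of any order at the sample beats $C$, for any $d$ and $G$; *(iii)* we prove a lower bound for every randomized, adaptive and possibly biased target with $N$ reward queries, and match it with an unbiased variant of iDEM. In the worst case, $N$ queries only subtract about $\log N$ from the variance.

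## 2 Background

### 2.1 Exponential tilting in signal-to-noise time

**Rewards.** The base $\mu=p^{\mathrm{base}}$ is a smooth positive density with finite second moment. Write $\gamma=\mathcal N(0,\mathrm I)$ and $\mathcal I(p|\mu)=\mathbb E_p|\nabla\log(p/\mu)|^2$. A smooth reward $r$ is *admissible* if its tilt $p\propto\mu e^r$ exists, has finite second moment, and satisfies $\mathcal I(p|\mu)=\mathbb E_p|\nabla r|^2<\infty$. For $G>0$, let $\mathcal R_G$ be the set of admissible rewards with $\mathbb E_p|\nabla r|^2\le G$.

We take the base to have unit scale. For scale $\sigma_1$, replace $G$ by $\sigma_1^2G$ in all bounds.

**Removing the schedule.** For the reference flow $\bar X_t=\alpha_tY+\beta_t\varepsilon$, put $s=\alpha_t^2/\beta_t^2$ and $Z_s=\alpha_t\bar X_t/\beta_t^2$. In law,

$$Z_s=sY+W_s,$$

where $W$ is a Brownian motion independent of $Y$. Let $m^p_s=\mathbb E_p[Y\mid Z_s]$ be the denoiser of $p$, viewed as a function of $Z_s$. For vector-valued processes we use the norm

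$$\|a\|^2=\frac12\int_0^\infty\mathbb E|a_s|^2\,ds$$

and its inner product $\langle a,b\rangle$.

### 2.2 Regression targets and the bias-variance decomposition

**Targets.** An *$N$-query target* is a measurable randomized procedure that knows $\mu$ and $G$. It receives $(s,Y,Z_s)$, with $Y\sim p$ an exact sample. It may query $N$ adaptively chosen points, and each query returns the value and all derivatives of $r$ there. It outputs an estimate $\zeta_s$ of $m_s^p$.

A target is *local* if it depends on $r$ only through $(\nabla^kr(Y))_{k\ge1}$. CSM, which is $\zeta_s=Y$, is local, and so are TSM, NSM and AS. AM at the optimal control is also local, because the trajectory between $Z_s$ and $Y$ can be simulated without $r$. iDEM is an $N$-query target.

**Bias and variance.** With $g_s=\mathbb E[\zeta_s\mid Z_s]$, define

$$\mathrm{Bias}(r)=\|g-m^p\|^2,\qquad \mathrm{Var}(r)=\|\zeta-g\|^2,$$

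$$B=\sup_{r\in\mathcal R_G}\mathrm{Bias}(r),\qquad V=\sup_{r\in\mathcal R_G}\mathrm{Var}(r).$$

We set $\mathrm{Var}(r)=\infty$ unless $\zeta_s$ is integrable for almost every $s$. A target is *unbiased* if its bias vanishes for every admissible reward.

$\mathrm{Var}(r)$ is the variance term in Table 1 of DDA. Indeed, with $\kappa_t=\dot\alpha_t/\alpha_t$ and $\eta_t=\beta_t(\kappa_t\beta_t-\dot\beta_t)$, their drift target is $\xi=\kappa_t\bar X_t+2\eta_t(\alpha_t\zeta-\bar X_t)/\beta_t^2$. Their weight is $dt/(4\eta_t)$, and $ds=2\eta_t\alpha_t^2\beta_t^{-4}dt$. Likewise, $\mathrm{Bias}(r)$ is their bias term evaluated at the correct drift. We evaluate all losses at the optimum, so gradient moments are taken under $p$.

## 3 Low-variance algorithms and analysis

### 3.1 Targets with one reward query

For $j\ge1$, let $q=\mathcal N(0,j\mathrm I)$ and $D(j)=d(\log j-1+1/j)$. For $\mu=\gamma$, consider

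$$\zeta^{j}_s(Y)=\frac{Z_s+(j-1)Y+\nabla r(Y)}{s+j}.\tag{1}$$

This is the blend of De Bortoli et al. (2024), tuned to modes of variance $1/j$. Its variance has a closed form.

**Proposition 3.1 (Variance of blended targets).** *Let $\mu=\gamma$. The target (1) is unbiased, and*

$$\mathrm{Var}(r)+\mathrm{KL}(p\|q)=\frac{\mathcal I(p|\gamma)}{2j}+D(j).\tag{2}$$

*For $j=1+G/2d$ it has $V\le C$. For this $j$ and $\lambda\in[0,1]$, the target $(1-\lambda)\zeta^j+\lambda m^q$ has $B\le\lambda^2C$ and $V\le(1-\lambda)^2C$.*

The proof is in App. B.1. At $j=1$, the target (1) is both AS and NSM, and (2) is the formula for the log-Sobolev deficit used by Eldan et al. (2020). Small, rapidly oscillating rewards make the KL term arbitrarily small, so these two methods have $V=G/2$.

**Remark 3.1.** The NSM constant is therefore $1/2$ for every schedule. The different constants in Table 1 of DDA come from an omitted square on $\alpha_t^2+\beta_t^2$ in their App. B.4.

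For fine-tuning, it suffices to use CSM at low signal-to-noise ratios and the lean adjoint at high ones.

**Proposition 3.2 (Logarithmic variance for fine-tuning).** *Let $-\nabla^2\log\mu\succeq\mathrm I$. The target that uses CSM for $s<G/d$ and AM for $s\ge G/d$ is local and unbiased, and*

$$V\le d\log(1+G/d)+d/2.$$

*The better of this target and AM has $V\le\min\{2C,\ C+1.2d\}$.*

The proof is in App. B.2. Under the hypothesis of DDA, the dependence on the multiplier of a Lipschitz reward thus drops from quadratic to logarithmic.

### 3.2 Targets with many reward queries

Let $\mu=\gamma$ and $j=1+G/2d$. Set $Y_1=Y$, and draw $Y_2,\dots,Y_N$ independently from the Gaussian posterior $q(\cdot\mid Z_s)$. The ratio $h=p/q$ is known up to a constant, so we can output

$$\zeta_s=\frac{\sum_{k=1}^N h(Y_k)\,\zeta^j_s(Y_k)}{\sum_{k=1}^N h(Y_k)}.\tag{3}$$

This resembles iDEM, but the exact sample is one of the particles. That device is conditional importance sampling (Andrieu et al., 2010). Xu et al. (2023) use a related one with batches of data.

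**Theorem 3.3 (Upper bound with $N$ queries).** *The target (3) is unbiased. If $\log N\le D(j)$, then*

$$V\le C-\log N+K\sqrt C$$

*for a universal constant $K$.*

The range includes $\log N\le C-d$, since $D(j)=C-d(1-1/j)$. The proof, in App. B.3, splits $p$ where $h$ is close to $N$. Importance sampling is effective on the lower part. On the upper part, the KL term in (2) supplies a saving of about $\log N$.

## 4 Lower bounds

Our first lower bound is exact in every dimension.

**Theorem 4.1 (Optimality among local targets).** *Let $\mu=\gamma$, $d\ge1$ and $G>0$. Every unbiased local target has $V\ge C$.*

The proof, in App. C.1, constructs a reward whose tilt is close to the wide Gaussian $\mathcal N(0,j\mathrm I)$. Near most points, however, the tilt is proportional to a narrow Gaussian $\mathcal N(\theta,\mathrm I/j)$ with a random center. A local target cannot tell the difference, so it pays the mutual information between $\theta$ and $Y$. That information is $d\log j$, the capacity of a Gaussian channel with noise variance $1/j$ and power $j-1/j$.

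A few extra queries could detect these small oscillations. The next result uses a different construction and allows any target.

**Theorem 4.2 (Bias, variance and queries).** *Let $-\nabla^2\log\mu\preceq\mathrm I$. Every $N$-query target satisfies*

$$\sqrt B+\sqrt V\ \ge\ \sqrt{\big(C-\log N-12\sqrt C-18\big)_+}\ -\ 7.$$

The base need not be log-concave. For example, it may be any law with finite second moment convolved with $\gamma$.

The proof, in App. C.2, uses a random code in the sense of Shannon (1948). The reward has about $e^C/N$ modes, and the target sees only the mode containing $Y$. If it behaves as though that mode were the only one, it has large variance on the code. Otherwise it is biased on the single-mode reward.

**Corollary 4.3 (Optimal rates).** *Let $\mu=\gamma$ and $j=1+G/2d$.*

*(i) If $\log N\le D(j)$, the infimum of $V$ over unbiased $N$-query targets is $C-\log N+O(1+\sqrt C)$, with a universal implied constant.*

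*(ii) If $C\to\infty$ and $\log N=o(C)$, every target has $\sqrt B+\sqrt V\ge(1-o(1))\sqrt C$. One query achieves every pair of bounds on the curve $\sqrt B+\sqrt V=\sqrt C$.*

This follows by combining Theorem 4.2 with Theorem 3.3 and Proposition 3.1. When $1\ll G\ll d$ we have $C\sim G/2$. In that regime the bound of DDA is optimal, including its constant, against unbiased targets with $e^{o(G)}$ queries. When $G\gg d$, it exceeds the optimum by a factor of order $(G/d)/\log(G/d)$.

| Method | Worst-case variance | Optimal among |
|---|---|---|
| CSM, TSM | $+\infty$ | |
| AM/AS, NSM | $G/2$ | |
| Blend (1) | $C$ | unbiased local targets, exactly |
| Target (3), $\log N\le D(j)$ | $C-\log N+O(1+\sqrt C)$ | unbiased $N$-query targets, up to the error term |

*Table 1: The variance term over $\mathcal R_G$ for a standard Gaussian base. No entry depends on the schedule.*

## 5 Conclusion

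The optimal variance of regression losses for exponential tilting is governed by how many modes a reward with a given gradient budget can hide. One gradient query attains the corresponding capacity, and reducing the variance by a constant factor requires exponentially many queries or a comparable amount of bias.

**Limitations and future work.** For $\log N>D(j)$, our results place the optimal unbiased variance below $d+O(1+\sqrt C)$ but do not determine it. For non-Gaussian bases we do not find the exact constant. The analysis is worst-case and takes place at the optimum. It does not cover targets that use further exact samples or a network already trained on $r$.

## A Useful theoretical results

**Lemma A.1 (Mismatched estimation; Verdú, 2010).** *If $p$ and $p'$ have finite second moments and $Y\sim p$, then $\|m^p-m^{p'}\|^2=\mathrm{KL}(p\|p')$.*

Call a density $p$ *regular* if $\sqrt p$ is smooth, $p$ has finite second moment, and $\mathcal I(p|\gamma)<\infty$. A regular density may vanish.

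**Lemma A.2 (Integration by parts).** *If $p$ is regular and $Y\sim p$, then*

$$\mathbb E[Y\cdot\nabla\log p(Y)]=-d,\qquad \mathbb E|\nabla\log p(Y)|^2+\mathbb E|Y|^2=\mathcal I(p|\gamma)+2d,$$

*and $\mathbb E[\nabla\log p(Y)+W_s\mid Z_s]=0$.*

*Proof.* Since $(1+|y|)|\nabla p|$ is integrable, we may integrate by parts. This gives the first identity, and expanding $|\nabla\log p+y|^2$ gives the second. The third says that the posterior score $\nabla\log p(y)+Z_s-sy$ has mean zero. ∎

**Lemma A.3 (The lean adjoint).** *Let $-\nabla^2\log\mu\succeq\mathrm I$. Let $\partial_v\Phi_{s,v}=\nabla m_v^\mu(Z_v)\Phi_{s,v}$ with $\Phi_{s,s}=\mathrm I$, and put $J_s=\lim_{v\to\infty}\Phi_{s,v}/(1+v)$. Then $\|J_s\|_{\mathrm{op}}\le1/(1+s)$, and the AM target $m_s^\mu+J_s^\top\nabla r(Y)$ is unbiased.*

*Proof.* This restates Prop. 3.1 of DDA and the optimality condition of Domingo-Enrich et al. (2025). We recall the argument.

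The matrix $A_v=\nabla m^\mu_v$ is a posterior covariance. The Brascamp–Lieb inequality gives $0\preceq A_v\preceq\mathrm I/(1+v)$, and hence the norm bound. By Guo et al. (2005), $\frac12\mathbb E_\mu\int_0^\infty\mathrm{tr}(\mathrm I/(1+v)-A_v)\,dv$ is the entropy difference between $\gamma$ and $\mu$, which is finite. So the limit exists almost surely.

For $\varphi\in C_c^\infty$, differentiate $\mathbb E_\mu[\varphi(Z_v/(1+v))\mid Z_s=z]$ in $z$, once along the base SDE with drift $m^\mu$ and once by Bayes' formula. Letting $v\to\infty$ gives

$$\mathbb E_\mu[J_s^\top\nabla\varphi(Y)\mid Z_s]=\mathbb E_\mu[(Y-m_s^\mu)\varphi(Y)\mid Z_s].$$

Since $J_s$ is bounded, cutoffs extend this to $\varphi=e^r$. Now divide by $\mathbb E_\mu[e^r\mid Z_s]$. ∎

**Lemma A.4 (A Gaussian channel).** *Let $j>1$, $c=j-1/j$, $\theta\sim\mathcal N(0,c\mathrm I)$ and $Y\mid\theta\sim p_\theta=\mathcal N(\theta,\mathrm I/j)$. Put*

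$$\ell_\theta(y)=\log\frac{p_\theta(y)}{q(y)}=d\log j-\frac j2|y-\theta|^2+\frac{|y|^2}{2j}.$$

*(i) $Y\sim q$, and $\mathbb E_\theta e^{\ell_\theta(y)}=1$ for every $y$.*

*(ii) $\ell_\theta(Y)$ has mean $d\log j$ and variance $d(1-j^{-2})=cd/j\le2d\log j$.*

*(iii) $\nabla^2\ell_\theta=-c\mathrm I$, and $\nabla\ell_\theta(Y)\sim\mathcal N(0,c\mathrm I)$ is independent of $Y$.*

*Proof.* Part (i) holds because $c+1/j=j$. For (ii), the vectors $\sqrt j(Y-\theta)$ and $Y/\sqrt j$ are standard Gaussians with cross-covariance $\mathrm I/j$. For (iii), $\nabla\ell_\theta(Y)=j\theta-cY$ is uncorrelated with $Y$ and has covariance $jc(j-c)\mathrm I=c\mathrm I$. ∎

**Theorem A.5 (Contraction; Caffarelli, 2000).** *If $-\nabla^2\log\mu\preceq\mathrm I$, the Brenier map $T$ from $\mu$ to $\gamma$ is 1-Lipschitz.*

See Chewi and Pooladian (2023) for this form. The map is smooth because both densities are smooth and positive (Cordero-Erausquin and Figalli, 2019).

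## B Proofs for the algorithms

### B.1 Proof of Proposition 3.1: variance of blended targets

We prove (2) for every regular $p$, with $\nabla r=\nabla\log(p/\gamma)$. We have $\zeta^j_s=Y+(\nabla\log p(Y)+W_s)/(s+j)$, which is unbiased by Lemma A.2. By Lemma A.1, the left side of (2) therefore equals $\|\zeta^j-m^q\|^2$.

Put $a=1/(s+j)$ and $b=1/(1+js)$. Since $m_s^q=jbZ_s$,

$$\zeta^j_s-m^q_s=a\nabla\log p(Y)+bY+(a-jb)W_s.$$

Its second moment is

$$a^2\,\mathbb E|\nabla\log p|^2+b^2\,\mathbb E|Y|^2+d\,[s(a-jb)^2-2ab].$$

The bracket equals $jb-a-ja^2-jb^2$. Over $s\in(0,\infty)$ we have $\int a^2=\int b^2=1/j$ and $\int(jb-a)=2\log j$. Lemma A.2 then gives

$$\|\zeta^j-m^q\|^2=\frac{\mathcal I(p|\gamma)+2d}{2j}+d\log j-d,$$

which is (2).

For $j=1+G/2d$ we have $G/(2j)+D(j)=C$. Both $\mathrm{Var}(r)$ and $\mathrm{KL}(p\|q)$ are thus at most $C$ on $\mathcal R_G$. Shrinking toward $m^q$ multiplies the variance by $(1-\lambda)^2$ and creates bias $\lambda^2\mathrm{KL}(p\|q)$. ∎

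### B.2 Proof of Proposition 3.2: logarithmic variance for fine-tuning

Unbiasedness follows from Lemma A.3. Let $\rho=G/d$, let $U=-\log\mu$, and let $y_0$ minimize $U$. Then $\nabla U(y)\cdot(y-y_0)\ge|y-y_0|^2$. Integrate the field $y-y_0$ by parts against $p$, using a cutoff that is then removed. This gives

$$\mathbb E|Y-y_0|^2\le d+\mathbb E[(Y-y_0)\cdot\nabla r(Y)]\le d+\tfrac12\mathbb E|Y-y_0|^2+\tfrac12G.$$

Hence $\mathbb E|Y-y_0|^2\le d(2+\rho)$. Comparing with the best linear estimator gives

$$\mathbb E|Y-m_s^p|^2\le \frac{d(2+\rho)}{1+s(2+\rho)}.$$

So the range $s<\rho$ contributes at most $\frac d2\log(1+\rho(2+\rho))=d\log(1+\rho)$. By Lemma A.3, the range $s\ge\rho$ contributes at most $G/(2(1+\rho))\le d/2$.

The total is at most $C+(\log2+\frac12)d\le C+1.2d$. If $\rho\ge5$, then $C\ge1.2d$, so this is at most $2C$. If $\rho\le5$, AM itself has $V\le d\rho/2\le2C$, by concavity and $2\log3.5>2.5$. ∎

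### B.3 Proof of Theorem 3.3: upper bound with $N$ queries

Write $D=D(j)$. We use $G/(2j)=C-D\le C$ throughout.

**Step 1: a subadditive functional.** Let $\mathbb E_0$ refer to the experiment with $Y_1\sim q$. In it, $Y_1,\dots,Y_N$ are i.i.d. given $Z_s$. A hat denotes the average of a function over these $N$ points.

Suppose $hq=a(h)p_h$, where $p_h$ is a regular density and $a(h)$ is a constant. Define

$$\mathcal Lh(y)=\frac{(Z_s+(j-1/j)y)\,h(y)+\nabla h(y)}{s+j}.$$

This is $h(y)$ times the target (1) for $p_h$, and it is linear in $h$. The target (3) for $p_h$ is $\widehat{\mathcal Lh}/\hat h$.

When $Y_1\sim p_h$, a function $F$ that is symmetric in the particles has expectation $\mathbb E_0[\hat hF]/a(h)$. The conditional mean of (3) is therefore $\mathbb E_0[\widehat{\mathcal Lh}\mid Z_s]/\mathbb E_0[\hat h\mid Z_s]$. This does not depend on $N$, so (3) is unbiased.

Let $\mathcal V(h)$ be $a(h)$ times the variance of this target. Similarly, let $\mathcal G(h)=a(h)\mathcal I(p_h|\gamma)$ and $\mathrm{Ent}(h)=a(h)\mathrm{KL}(p_h\|q)$. All three are zero for $h=0$. By Lemma A.1,

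$$Q(h):=\frac12\int_0^\infty\mathbb E_0\frac{|\widehat{\mathcal Lh}-\hat h\,m_s^q|^2}{\hat h}\,ds=\mathcal V(h)+\mathrm{Ent}(h).$$

The map $(x,a)\mapsto|x|^2/a$ is convex and homogeneous of degree one. Hence $Q$ is subadditive in $h$, and it is at most its value for $N=1$. By (2),

$$Q(h)\le\frac{\mathcal G(h)}{2j}+a(h)D.\tag{4}$$

In particular $V\le C$, which proves the theorem if $N=1$ or $C<2$. Assume now that $N\ge2$ and $C\ge2$. Then $\log2\le D\le C^2/(2d)$, so $d\le C^2$.

**Step 2: splitting the density.** Let $r\in\mathcal R_G$ and $h=p/q$, and put $L=\log N-9\log C-\sqrt C$. Choose a smooth function $\chi$ that vanishes on $(-\infty,L]$, equals $\pi/2$ on $[L+\sqrt C,\infty)$, and satisfies $0\le\chi'\le2/\sqrt C$. Put

$$h_1=h\cos^2\chi(\log h),\qquad h_2=h\sin^2\chi(\log h).$$

Then $h_1\le NC^{-9}$, and $\log h\ge L$ wherever $h_2>0$.

Lemma A.2 gives $\mathcal I(p|q)\le G+2d-2d/j\le2G$. Since $\mathcal G(h)=4\int|\nabla\sqrt{hq/\gamma}|^2d\gamma$, direct differentiation (the IMS localization formula; see Simon, 1983) gives

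$$\mathcal G(h_1)+\mathcal G(h_2)=\mathcal G(h)+4\,\mathbb E_p|\nabla[\chi(\log h)]|^2\le G+32G/C.\tag{5}$$

Also,

$$\mathrm{Ent}(h)\ge\int h_1\log h_1\,dq+a(h_2)L\ge\mathrm{Ent}(h_1)-1+a(h_2)L.$$

Use $Q(h)\le Q(h_1)+Q(h_2)$ and apply (4) to $h_2$. Since $a(h_2)\le1$ and $L\le D$,

$$\mathrm{Var}(r)\le\mathcal V(h_1)+\frac{\mathcal G(h_2)}{2j}+D-L+1.\tag{6}$$

**Step 3: the bounded part.** Let $m$ be the denoiser of $p_{h_1}$, and let $\bar Y$ be the $h_1$-weighted average of the particles. The conditional variance of the target is at most its second moment about $(Z_s+(j-1)m_s)/(s+j)$. Apply Minkowski's inequality, and then Jensen's inequality to the gradient term. This gives

$$\sqrt{\mathcal V(h_1)}\le\sqrt{\frac{\mathcal G(h_1)}{2j}}+\sqrt{\mathcal E},\qquad \mathcal E=\frac12\int_0^\infty\min\{1,j^2/s^2\}\,e_s\,ds,$$

where $e_s=\mathbb E_0[\hat h_1|\bar Y-m_s|^2]$.

Under $p_{h_1}$, the error $Y_1-m_s$ is $-W_s/s$ minus its conditional mean. Also $\mathbb E_p|Y|^2\le G+2d=2dj$ by Lemma A.2. Therefore

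$$\mathbb E_0[h_1(Y_1)|Y_1-m_s|^2]\le\min\{2dj,\ d/s\},\qquad \mathbb E_0[h_1(Y_1)|Y_1-m_s|^4]\le48d^2/s^2.$$

Jensen's inequality gives $e_s\le2dj$. For a second bound, split the expectation that defines $e_s$.

- *On $\{\hat h_1\ge C^{-6}\}$.* The vector $\hat h_1(\bar Y-m_s)$ is an average of $N$ conditionally independent, centered vectors. The contribution is at most $C^6N^{-1}(NC^{-9})\,d/s=C^{-3}d/s$.
- *On $F=\{\hat h_1<C^{-6}\}$.* Jensen's inequality and symmetry bound the contribution by $\mathbb E_0[h_1(Y_1)|Y_1-m_s|^21_F]$. Moreover $\mathbb E_0[h_1(Y_1)1_F]=\mathbb E_0[\hat h_11_F]\le C^{-6}$. By Cauchy–Schwarz, the contribution is at most $7C^{-3}d/s$.

Thus $e_s\le\min\{2dj,\ 8C^{-3}d/s\}$. Splitting the integral at $s=C^{-3}/j$ and $s=j$, and using $d\le C^2$, gives

$$\mathcal E\le C^{-3}(3d+8C+12d\log C)=O(1).$$

By (5), $\mathcal G(h_1)/(2j)\le C+32$. Hence $\mathcal V(h_1)\le\mathcal G(h_1)/(2j)+O(\sqrt C)$. Substituting this and (5) into (6) yields

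$$\mathrm{Var}(r)\le\frac G{2j}+D-L+O(\sqrt C)=C-\log N+O(\sqrt C).\qquad∎$$

## C Proofs of the lower bounds

### C.1 Proof of Theorem 4.1: optimality among local targets

Fix $1<j<1+G/2d$ and use the notation of Lemma A.4. We will let $\epsilon\to0$. Implied constants may depend on $d$ and $j$.

**Step 1: a random reward.** Let $\Lambda$ be a smooth 1-periodic function with $|\Lambda|,|\Lambda'|\le1$. Choose it to be locally affine with slope $\pm1$ outside a set of measure $\epsilon$ per period.

Tile $\mathbb R^d$ by cubes $Q$ of side $\epsilon$ with centers $y_Q$. The *core* of $Q$ is the open concentric cube of side $\epsilon(1-\sqrt\epsilon)$. Let $\chi_Q$ be a smooth $[0,1]$-valued cutoff that is supported inside $Q$, equals one on the core, and satisfies $|\nabla\chi_Q|=O(\epsilon^{-3/2})$.

Take independent $g_Q\sim\mathcal N(0,c\mathrm I)$ and $U\sim\mathrm{Unif}[0,1]$, and set

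$$\psi(y)=\sum_Q\chi_Q(y)\Big[\epsilon^2\Lambda\big(\epsilon^{-2}g_Q\cdot y+U\big)-\frac c2|y-y_Q|^2\Big],\qquad r=\log\frac q\gamma+\psi.$$

We have $|\psi|=O(\epsilon^2)$ uniformly. Hence $p/q=1+O(\epsilon^2)$ and $|m^p_s-m_s^q|=O(\epsilon^2)$ uniformly.

**Step 2: the gradient budget.** On $Q$ we have $|\nabla\psi|\le|g_Q|+O(\sqrt\epsilon)$. By Chebyshev's inequality, $\sum_Qq(Q)|g_Q|^2\to cd$ in probability. Integration by parts gives

$$\mathbb E_q[Y\cdot\nabla\psi]=\mathbb E_q[\psi\,(|Y|^2/j-d)]=O(\epsilon^2).$$

Since $\nabla r=(1-1/j)y+\nabla\psi$, it follows that, in probability,

$$\mathbb E_p|\nabla r|^2\le d(j-1)^2/j+cd+o(1)=2d(j-1)+o(1).$$

As $2d(j-1)<G$, we have $r\in\mathcal R_G$ with probability tending to one.

**Step 3: what the target sees.** Up to a vanishing error in total variation, $Y\sim q$ is independent of $\psi$ and lies in the core of some cube $Q$. Given $Y$, the argument of $\Lambda$ is uniform modulo one and independent of $g_Q$. With probability at least $1-\epsilon$, the function $\psi$ is thus quadratic near $Y$, with

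$$\nabla^2\psi=-c\mathrm I,\qquad\nabla\psi(Y)=\pm g_Q-c(Y-y_Q).$$

The sign is independent of $g_Q$, and the shift is $O(\epsilon)$.

By Lemma A.4(iii), the joint law of $Y$, $Z_s$ and all derivatives of $r$ at $Y$ therefore converges in total variation. The limit is their joint law for the random reward $r_\theta=\log(q/\gamma)+\ell_\theta$ with $Y\sim p_\theta$.

**Step 4: conclusion.** Let $\zeta^\theta$ be the output on $r_\theta$. Unbiasedness gives $V\ge\|(\zeta-m^p)1_{r\in\mathcal R_G}\|^2$, where the norm also averages over $\psi$. Truncate the squared error, pass to the limit using Steps 1–3 and Fatou's lemma, and remove the truncation. This gives the first inequality in

$$V\ge\|\zeta^\theta-m^q\|^2\ge\|m^{p_\theta}-m^q\|^2=\mathbb E_\theta\,\mathrm{KL}(p_\theta\|q)=d\log j.$$

The second is Jensen's inequality given $(\theta,Z_s)$, together with unbiasedness for $r_\theta$. Finally, let $j\uparrow1+G/2d$. ∎

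### C.2 Proof of Theorem 4.2: bias, variance and queries

Put $R=C-12\sqrt C-18$ and $H=R-\log N$. We may assume that $H\ge49$ and $B,V<\infty$.

**Lemma C.1 (A hidden mode).** *There is a random probability density $f$, with $f/\mu$ smooth and bounded, such that $\mathcal I(f|\mu)\le G$ always and*

$$\mathbb P(y\in\operatorname{supp}f)\le e^{-R}\quad\text{for every }y\in\mathbb R^d.$$

*Proof.* It suffices to treat $\mu=\gamma$. For a general base, replace $f$ by $\mu\cdot((f/\gamma)\circ T)$, with $T$ from Theorem A.5. This does not increase the relative Fisher information, and the new support lies in $T^{-1}(\operatorname{supp}f)$.

Let $w=\sqrt{8C}$ and $C_0=C-2w-16>0$, and apply Lemma A.4 with $j=e^{C_0/d}$. Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-w,w]$, vanishes outside $[-2w,2w]$, and satisfies $|\chi'|\le2/w$. Define

$$a_\theta=\int\chi(\ell_\theta-C_0)^2\,dp_\theta,\qquad b_\theta=4\int\chi'(\ell_\theta-C_0)^2|\nabla\ell_\theta|^2\,dp_\theta.$$

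Lemma A.4(ii) and Chebyshev's inequality give $\mathbb Ea_\theta\ge3/4$. Parts (ii) and (iii) give $\mathbb Eb_\theta\le16cd/w^2\le4j$. By Markov's inequality, the event $\{a_\theta\ge1/2,\ b_\theta\le16j\}$ has probability at least $1/4$. Condition on it, and put

$$f=\chi(\ell_\theta-C_0)^2\,p_\theta/a_\theta.$$

This density is smooth and compactly supported, and $\mathcal I(f|p_\theta)=b_\theta/a_\theta\le32j$.

Expanding both Fisher informations and integrating by parts gives

$$\mathcal I(f|\gamma)-\mathcal I(f|p_\theta)=2d(j-1)+\mathbb E_f\big[|Y|^2-j^2|Y-\theta|^2\big]=2d(j-1)+2j\,\mathbb E_f[\ell_\theta-C_0].$$

Since $\ell_\theta-C_0\le2w$ on the support,

$$\mathcal I(f|\gamma)\le2d(j-1)+2j(C-C_0)\le2d\big(je^{(C-C_0)/d}-1\big)=G.$$

Finally, $\ell_\theta\ge C_0-2w$ on the support. Lemma A.4(i) and Markov's inequality give $\mathbb P(y\in\operatorname{supp}f)\le4e^{2w-C_0}\le e^{-R}$. ∎

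**Step 1: two coupled runs.** Let $M=\lfloor e^H/H\rfloor$. Take independent copies $f_1,\dots,f_M$ of $f$, and put $\bar f=\frac1M\sum_kf_k$. For $\delta>0$, define

$$r_k=\log\Big(\delta+\frac{f_k}\mu\Big),\qquad\bar r=\log\Big(\delta+\sum_k\frac{f_k}\mu\Big).$$

Their tilts $p_k$ and $\bar p$ are mixtures of $\mu$ and the $f_k$. By convexity of $\mathcal I(\cdot|\mu)$, all these rewards lie in $\mathcal R_G$. Moreover,

$$f_k\le(1+\delta)p_k,\qquad\bar f\le(1+\delta)\bar p.\tag{7}$$

Draw $I$ uniformly from $\{1,\dots,M\}$, and then draw $Y\sim f_I$. All norms below refer to this experiment, and $o(1)$ refers to $\delta\to0$. Let $\zeta$ and $\bar\zeta$ be the outputs on $r_I$ and $\bar r$, with the same input and the same random seed.

Let $A_s$ be the event that the run on $r_I$ at time $s$ queries a point of $\bigcup_{k\ne I}\operatorname{supp}f_k$. The two rewards agree outside this closed set, so $\zeta_s=\bar\zeta_s$ off $A_s$. The run on $r_I$ does not involve the other modes. Hence

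$$\mathbb P(A_s\mid I,f_I,Y,W,\text{seed})\le NMe^{-R}\le1/H.\tag{8}$$

**Step 2: the correct answers are far apart.** Put $\Delta=m^{f_I}-m^{\bar f}$, which does not depend on $\delta$. By Lemma A.1, $\|\Delta\|^2=\mathbb E\,\mathrm{KL}(f_I\|\bar f)$. This is $\log M$ minus the conditional entropy of $I$ given $(Y,f_1,\dots,f_M)$.

The index is determined unless $Y$ lies in a second support, which has probability at most $1/H$. The conditional entropy is thus at most $(\log M)/H\le1$, and

$$(\sqrt H-1)^2\le H-\log(2H)-1\le\|\Delta\|^2\le H.\tag{9}$$

**Step 3: the event $A$ carries little of $\Delta$.** We cannot apply (8) directly, because $\Delta$ depends on the other modes. We use a ghost sample, as in symmetrization arguments. Take fresh copies $f'_2,\dots,f'_M$, and define

$$\bar f'=\frac1M\Big(f_I+\sum_{k=2}^Mf_k'\Big),\qquad\tilde f=\frac1{2M-1}\Big(\sum_{k=1}^Mf_k+\sum_{k=2}^Mf'_k\Big).$$

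Given all $2M-1$ densities, $Y$ has law $\bar f\le2\tilde f$. Lemma A.1 gives $\|m^{\bar f}-m^{\tilde f}\|^2\le\log2$.

Exchanging the fresh copies with $(f_k)_{k\ne I}$ preserves the law of the experiment, fixes $\tilde f$, and swaps $\bar f$ with $\bar f'$. Therefore $\Delta'=m^{f_I}-m^{\bar f'}$ satisfies

$$\|\Delta'\|=\|\Delta\|,\qquad\|\Delta-\Delta'\|\le2\sqrt{\log2}.$$

The bound (8) remains true after also conditioning on the fresh copies, and $\Delta'$ is then determined. So $\|\Delta'1_A\|^2\le\|\Delta\|^2/H\le1$, and

$$\|\Delta1_A\|\le1+2\sqrt{\log2}<a:=2.7.\tag{10}$$

**Step 4: variance on $\bar r$ and bias on $r_I$.** Let $\bar g_s(Z_s)$ and $g_s(Z_s)$ be the conditional means of the target in the true experiments, where $Y\sim\bar p$ and $Y\sim p_I$ respectively.

Since $\mathbb E[\Delta_s\mid f_1,\dots,f_M,Z_s]=0$, inequality (7) gives

$$\langle\Delta,\bar\zeta-m^{\bar f}\rangle=\langle\Delta,\bar\zeta-\bar g\rangle\le\|\Delta\|\sqrt V+o(1).\tag{11}$$

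The true experiment for $r_I$ draws $Y$ either from $f_I$ or, with probability $\delta/(1+\delta)$, from $\mu$. In that experiment, let $\pi_s(Z_s)$ be the posterior probability of the second case, and let $v_s(Z_s)$ be the conditional variance of the target.

In our experiment, the mean of $\zeta_s-g_s$ given $(I,f_1,\dots,f_M,Z_s)$ is the true conditional covariance of $\zeta_s$ with the indicator of the first case, divided by $1-\pi_s$. Its squared length is therefore at most $\pi_sv_s/(1-\pi_s)$. Our law of $Z_s$ has density $(1+\delta)(1-\pi_s)$ relative to the true one. Cauchy–Schwarz now gives

$$|\langle\Delta,\zeta-g\rangle|\le\|\sqrt\pi\,\Delta\|\sqrt{(1+\delta)V}=o(1),$$

by dominated convergence, since $\pi_s\to0$ pointwise.

By (7) and Lemma A.1, $\|g-m^{f_I}\|\le\sqrt{(1+\delta)B}+\sqrt{\log(1+\delta)}$. Hence

$$|\langle\Delta,\zeta-m^{f_I}\rangle|\le\|\Delta\|\sqrt B+o(1).\tag{12}$$

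**Step 5: conclusion.** Put $S=\sqrt B+\sqrt V$. By (7) and Lemma A.1, both $\|\zeta-m^{f_I}\|$ and $\|\bar\zeta-m^{\bar f}\|$ are at most $S+o(1)$. The two runs agree off $A$, so

$$\zeta-\bar\zeta=\big[\Delta+(\zeta-m^{f_I})-(\bar\zeta-m^{\bar f})\big]1_A.$$

With (10), this gives $\langle\Delta,\zeta-\bar\zeta\rangle\le a(a+2S)+o(1)$.

Now take the inner product of $\Delta$ with the identity

$$\Delta=(\bar\zeta-m^{\bar f})-(\zeta-m^{f_I})+(\zeta-\bar\zeta).$$

Using (11) and (12), and letting $\delta\to0$, we obtain $\|\Delta\|^2\le S\|\Delta\|+a^2+2aS$. By (9),

$$S\ge\frac{\|\Delta\|^2-a^2}{\|\Delta\|+2a}\ge\|\Delta\|-2a\ge\sqrt H-7.\qquad∎$$
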